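# A short proof of consistency for the noise-corrected fraction of variance explained

Claude

*Autonomous unpublished manuscript*

## Abstract

Pospisil and Bair proposed an estimator, $\hat r^2_{\rm ER}$, of the squared correlation between fixed model predictions and the expected responses of a neuron. They proved that it is consistent in the number of stimuli, $m$, for independent Gaussian responses of equal variance. We give a much shorter proof that uses no distribution theory. The noise correction replaces each squared mean response by an average of products of distinct repeats. The estimator is therefore, up to a vanishing term, a function of three averages of independent variables, and consistency follows because variances add. The argument requires only independent trials, at least two repeats per stimulus, a common upper bound on the noise variances, and $m\,\mathrm{SNR}^2\to\infty$, where SNR is the ratio of signal variance to that bound. It thus contains the original theorem and covers non-Gaussian noise with unequal variances. It also yields a finite-sample error bound.

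## Author summary

Noise makes a good model of a neuron look worse than it is. A published correction removes this effect as more stimuli are shown, but its proof relies on the special properties of Gaussian noise. We show that a simpler fact is responsible: the product of two independent responses to one stimulus is, on average, the square of the true response. This shortens the proof to a few lines and extends it to any independent noise of bounded variance.

## Introduction

Trial-to-trial variability distorts the measured correlation between a model and a neuron. Corrections for such attenuation go back to Spearman [1], and were developed for neural data by Sahani and Linden [2] and by Haefner and Cumming [3]. Pospisil and Bair [4] continued this line with $\hat r^2_{\rm ER}$. Their main theorem states that, for independent Gaussian responses with fixed signal and noise variances, $\hat r^2_{\rm ER}$ converges in probability to the noise-free squared correlation as the number of stimuli grows. Their proof works through the noncentral $\chi^2$ distributions of the two quadratic forms in Pearson's formula.

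Here we prove the theorem from one algebraic identity and Markov's inequality. The identity is classical, and we credit its earlier uses below. Our contribution is the resulting short proof for this estimator, along with the weaker hypotheses under which it holds.

## Results

We begin by stating the theorem and the reason it is true. We then list several by-products and compare the argument with earlier ones. Complete proofs are in Methods.

### The estimator and its consistency

Each of $m\ge2$ stimuli is shown $n\ge2$ times. Throughout, we assume that

> the responses $Y_{i,j}$ are independent, with $\mathrm E[Y_{i,j}]=\mu_i$ and $\mathrm{Var}[Y_{i,j}]=\sigma_i^2\le\sigma^2$, where $0<\sigma^2<\infty$.

Let $Y_i$ and $s_i^2$ be the sample mean and the unbiased sample variance of the responses to stimulus $i$. Angle brackets denote averages over stimuli, so that, for example, $\langle\nu Y\rangle=\frac1m\sum_i\nu_iY_i$. The model predictions $\nu_i$ are non-random and non-constant. The estimator and its target are unchanged by shifting or rescaling them, so we take $\langle\nu\rangle=0$ and $\langle\nu^2\rangle=1$.

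Suppose that the signal variance $d^2=\langle\mu^2\rangle-\langle\mu\rangle^2$ is positive, and put

$$\mathrm{SNR}=\frac{d^2}{\sigma^2},\qquad s^2=\frac1m\sum_i s_i^2,\qquad T=\frac{s^2}{mn}.$$

The target and the estimator (Eqs 1 and 15 of [4], with numerator and denominator divided by $m^2$) are

$$r^2_{\rm ER}=\frac{\langle\nu\mu\rangle^2}{d^2},\qquad \hat r^2_{\rm ER}=\frac{\hat C}{\hat V}=\frac{\langle\nu Y\rangle^2-T}{\langle Y^2\rangle-\langle Y\rangle^2-(m-1)T}.\tag{1}$$

The naive estimator $\hat r^2$ is the same ratio without the two terms in $T$. Either ratio may be given any value when its denominator is zero. The predictions, the response distributions and $n$ may all change with $m$.

**Theorem 1.** *Under these assumptions, if $m\to\infty$ and $m\,\mathrm{SNR}^2\to\infty$, then*

$$\hat r^2_{\rm ER}-r^2_{\rm ER}\xrightarrow{p}0.$$

The theorem of [4] is the case in which $Y_{i,j}\sim N(\mu_i,\sigma^2)$ and $n$, $\sigma^2$, $d^2$ and $c=\langle\nu\mu\rangle^2$ are held fixed. The SNR is then a positive constant, and Theorem 1 gives $\hat r^2_{\rm ER}\xrightarrow{p}c/d^2$.

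### Why the correction works

Consider two repeats. The corrected square of the mean response is

$$Y_i^2-\frac{s_i^2}{2}=\Big(\frac{Y_{i,1}+Y_{i,2}}2\Big)^2-\Big(\frac{Y_{i,1}-Y_{i,2}}2\Big)^2=Y_{i,1}Y_{i,2}.$$

No response is multiplied by itself. The product has mean $\mu_i^2$, and its variance depends only on $\mu_i$ and $\sigma_i^2$. With more repeats we get an average of such products. The squared noise thus cancels from the denominator in every data set, apart from terms of order $1/m$, and we never need to find its distribution or its limit.

### Further consequences

The same calculation controls the error in an experiment of any size.

**Proposition 2.** *Under the standing assumptions, for all $m,n\ge2$ and $0<\epsilon\le1$,*

$$P\big(|\hat r^2_{\rm ER}-r^2_{\rm ER}|>\epsilon\big)\le\frac{25}{m\epsilon^2}\left(\frac{7}{n\,\mathrm{SNR}}+\frac{2}{n(n-1)\,\mathrm{SNR}^2}\right).$$

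It also recovers the two statements that accompany the theorem in [4].

**Proposition 3.** *Under the standing assumptions:*

*(a) $\mathrm E[\hat V]=d^2$. If the variances $\sigma_i^2$ are equal, then also $\mathrm E[\hat C]=\langle\nu\mu\rangle^2$.*

*(b) Suppose that the errors $Y_{i,j}-\mu_i$ share one fixed distribution with variance $\sigma^2$, and that $n$, $d^2$ and $c=\langle\nu\mu\rangle^2$ are fixed. Then, as $m\to\infty$,*

$$\hat r^2\xrightarrow{p}\frac{c}{d^2+\sigma^2/n}.$$

*In particular, $\hat r^2$ is inconsistent whenever $c>0$.*

### Comparison to prior proofs

The only earlier proof of the theorem that we know of is that of Pospisil and Bair [4]. They identify the naive numerator and denominator as scaled noncentral $\chi^2$ variables and use the mean and variance formulas for that family. They also use the variance of $s^2$ and its independence from the sample means, which is a Gaussian property. Four variance calculations then lead to Chebyshev's inequality and the continuous mapping theorem. We keep their elementary closing step, which passes from numerator and denominator to their ratio, and need none of the distributional facts that precede it.

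One could instead adapt the usual method-of-moments argument for measurement error [5]. Writing $Y_i=\mu_i+e_i$, it tracks five random quantities: $\langle\nu e\rangle$, $\langle e\rangle$, $\langle\mu e\rangle$, $\langle e^2\rangle$ and $s^2$. Each of the last two calls for a law of large numbers for squared noise. Our proof merges the last three into one average and uses no such law.

Indeed, no such law holds under our assumptions. Let each error equal $\pm\sqrt m$ with probability $1/(2m)$ each, and $0$ otherwise, with $n$ and $d^2$ fixed. The noise variance is $1$, yet $P(s^2=0)\ge(1-1/m)^{mn}\to e^{-n}$, so $s^2$ does not converge to $1$. Theorem 1 still applies.

The use of products of distinct repeats is old. Their average is the U-statistic for a squared mean [6]. The same device underlies the signal power of Sahani and Linden [2], cross-validated distances [7], analysis of variance with many groups and unequal variances [8], and high-dimensional tests of means [9]. The denominator $\hat V$ is the balanced one-way case of the leave-out estimators of Kline, Saggio and Sølvsten [10], who develop a general asymptotic theory for them.

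Two related studies allow correlated noise, which we do not. Benjamini and Yu [11] estimate explainable variance in a random-effects model. Maier et al. [12] give error bounds for several noise ceiling estimators, under assumptions that include bounded signals and finite fourth moments of the noise. Our proof invokes no result from any of these works.

## Discussion

### Summary

The consistency of $\hat r^2_{\rm ER}$ comes from the independence of trials, and it needs neither normality nor equal variances. For example, Theorem 1 applies to untransformed, independent Poisson counts with bounded rates, provided that $d^2$ stays bounded away from zero. The target is then the squared correlation between the model and the rates themselves.

### Further work

The constants in Proposition 2 are conservative, and we have not tried to optimize them. Correlation between repeats would in general bias the products on which the proof rests, and would require a different correction. The confidence intervals of [4] are a separate construction that we have not addressed.

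## Materials and methods

### Consistency of $\hat r^2_{\rm ER}$ in $m$

*Proof of Theorem 1.* Shifting and rescaling the responses (and $\sigma$ with them) changes neither Eq 1 nor the SNR, so assume $\langle\mu\rangle=0$ and $\langle\mu^2\rangle=1$. Then $r^2_{\rm ER}=r^2$, where $r=\langle\nu\mu\rangle\in[-1,1]$. Also $\sigma^2=1/\mathrm{SNR}$, so $\sigma^4/m\to0$ and hence $\sigma^2/m\to0$.

Since $(n-1)s_i^2=\sum_jY_{i,j}^2-nY_i^2$, we have

$$H_i:=Y_i^2-\frac{s_i^2}{n}=\frac1{n(n-1)}\sum_{j\ne k}Y_{i,j}Y_{i,k},\qquad \hat r^2_{\rm ER}=\frac{\langle\nu Y\rangle^2-T}{\langle H\rangle-\langle Y\rangle^2+T}.\tag{2}$$

Each product $Y_{i,j}Y_{i,k}$ has mean $\mu_i^2$ and mean square at most $(\mu_i^2+\sigma^2)^2$. By convexity, the same is true of their average $H_i$, so $\mathrm{Var}[H_i]\le2\mu_i^2\sigma^2+\sigma^4$.

Thus $\langle\nu Y\rangle$, $\langle Y\rangle$ and $\langle H\rangle$ have means $r$, $0$ and $1$, and each is an average of $m$ independent terms. Adding variances, and using $\mathrm E[s_i^2]\le\sigma^2$ for $T\ge0$, gives

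$$\mathrm{Var}\langle\nu Y\rangle,\ \ \mathrm{Var}\langle Y\rangle,\ \ \mathrm E[T]\ \le\ \frac{\sigma^2}{mn},\qquad \mathrm{Var}\langle H\rangle\le\frac{2\sigma^2+\sigma^4}{m}.\tag{3}$$

These bounds tend to zero. By Markov's inequality, $\langle\nu Y\rangle-r$, $\langle Y\rangle$, $\langle H\rangle-1$ and $T$ all tend to zero in probability. Since $|r|\le1$, the ratio in Eq 2 is

$$\frac{r^2+o_p(1)}{1+o_p(1)}=r^2+o_p(1).\qquad\blacksquare$$

This completes the proof of the main theorem. The remaining subsections concern only the by-products.

### Finite-sample error

*Proof of Proposition 2.* Keep the normalization above and write $e_{i,j}=Y_{i,j}-\mu_i$. By Eq 2,

$$H_i-\mu_i^2=\frac{2\mu_i}{n}\sum_je_{i,j}+\frac{2}{n(n-1)}\sum_{j<k}e_{i,j}e_{i,k}.$$

The summands are uncorrelated, because the product of any two different ones contains some independent, centered error to the first power. Hence

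$$\mathrm{Var}[H_i]=\frac{4\mu_i^2\sigma_i^2}{n}+\frac{2\sigma_i^4}{n(n-1)}.$$

Define $Z=(\langle\nu Y\rangle-r)^2+\langle Y\rangle^2+(\langle H\rangle-1)^2+T$. This variance formula and the first three bounds in Eq 3 give

$$\mathrm E[Z]\le\frac1m\left(\frac{7\sigma^2}{n}+\frac{2\sigma^4}{n(n-1)}\right).$$

Let $\eta=\epsilon/5\le1/5$. On the event $Z\le\eta^2$, Eq 2 shows that $|\hat C-r^2|\le2\eta+\eta^2$ and $|\hat V-1|\le\eta+\eta^2$. On this event $\hat V>0$, and

$$|\hat r^2_{\rm ER}-r^2|=\frac{|(\hat C-r^2)-r^2(\hat V-1)|}{\hat V}\le\frac{3\eta+2\eta^2}{1-\eta-\eta^2}\le\frac{85}{19}\,\eta<\epsilon.$$

Finally, $P(Z>\eta^2)\le25\,\mathrm E[Z]/\epsilon^2$ by Markov's inequality, and $\sigma^2=1/\mathrm{SNR}$. $\blacksquare$

### Unbiasedness of $\hat C$ and $\hat V$, and inconsistency of $\hat r^2$

*Proof of Proposition 3.* We work in the original units, in which Eq 2 also holds.

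(a) We have $\mathrm{Var}\langle Y\rangle=\sum_i\sigma_i^2/(m^2n)=\mathrm E[T]$. Therefore

$$\mathrm E[\hat V]=\langle\mu^2\rangle-\big(\langle\mu\rangle^2+\mathrm{Var}\langle Y\rangle\big)+\mathrm E[T]=d^2.$$

If the variances are equal, then $\mathrm{Var}\langle\nu Y\rangle=\sum_i\nu_i^2\sigma_i^2/(m^2n)=\mathrm E[T]$ as well, so $\mathrm E[\hat C]=\langle\nu\mu\rangle^2$.

(b) The proof of Theorem 1, with its fixed rescaling undone, shows that $\hat C\xrightarrow{p}c$, $\hat V\xrightarrow{p}d^2$ and $T\xrightarrow{p}0$. The $s_i^2$ are independent and share a fixed distribution with mean $\sigma^2$, so $s^2\xrightarrow{p}\sigma^2$ by the weak law of large numbers. Hence

$$\hat r^2=\frac{\hat C+T}{\hat V+\frac{m-1}{m}\frac{s^2}{n}}\xrightarrow{p}\frac{c}{d^2+\sigma^2/n}.\qquad\blacksquare$$

### Extension to a known variance and to linear models

Pospisil and Bair prove consistency for the estimator that uses $s^2$, but they also describe two variants. Both are consistent under the limit taken in Theorem 1, with the conditions given below.

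**Known variance.** Suppose that the errors are $N(0,\sigma^2)$ with $\sigma^2$ known, and that $\sigma^2$ replaces $s^2$. Here $n=1$ is allowed. Put $H_i=Y_i^2-\sigma^2/n$ and $T=\sigma^2/(mn)$. The ratio in Eq 2 still holds, and $H_i$ has mean $\mu_i^2$ and variance $4\mu_i^2\sigma^2/n+2\sigma^4/n^2$. Eq 3 therefore holds with its last bound doubled, and the proof ends as before.

**Linear models.** Suppose that the mean responses are fit by least squares on a non-random design of fixed rank $p$ that includes an intercept. Let RSS be the residual sum of squares. Choose $\nu^{(1)},\dots,\nu^{(p-1)}$ spanning the centered part of the design, with $\langle\nu^{(k)}\nu^{(l)}\rangle=\delta_{kl}$. By Pythagoras' theorem,

$$\mathrm{RSS}/m=\langle Y^2\rangle-\langle Y\rangle^2-\sum_l\langle\nu^{(l)}Y\rangle^2.$$

The estimator in Eq 23 of [4] is thus

$$1-\frac{\mathrm{RSS}/m-(m-p)T}{\hat V}=\sum_{l=1}^{p-1}\frac{\langle\nu^{(l)}Y\rangle^2-T}{\hat V}.$$

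Theorem 1 applies to each of the $p-1$ terms. The sum is therefore consistent for $\sum_l\langle\nu^{(l)}\mu\rangle^2/d^2$, which is the fraction of the variance of $\mu$ explained by the design.
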